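# Individual Rationality in Constrained Hedonic Games: Short Proofs for Additively Separable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the agents of an additively separable hedonic game be divided into exactly $k$ coalitions so that nobody would rather be alone? Fioravantes, Gahlawat, Melissinos, and Schierreich (2026) proved that this problem is W[1]-hard when parameterized by the treedepth of the preference graph, even for $k=2$ and symmetric valuations in $\{-1,0,1\}$. We give a short proof of their theorem whose only external ingredient is the W[1]-hardness of Clique. It encodes a system of linear equations, with a star for each variable and two agents for each equation. Under the Exponential Time Hypothesis, the same encoding excludes running time $f(\mathrm{td})\cdot n^{o(\mathrm{td})}$ for $n$ agents and treedepth $\mathrm{td}$. We also reprove, without integer programming, their complementary theorem that the problem is fixed-parameter tractable for the vertex cover number and the maximum absolute weight combined.

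## 1 Introduction

A class is going on a trip in two buses. Each pupil has friends and enemies, and will stay at home rather than board a bus on which the enemies outnumber the friends. Can the teacher use both buses and take everybody along?

This is a question about *additively separable hedonic games* (ASHGs) (Bogomolnaia and Jackson 2002), and the pupils' demand is called *individual rationality* (IR). If any number of coalitions is allowed, singletons meet the demand. Fioravantes et al. (2026) studied what happens when the number of coalitions is prescribed, possibly together with bounds on their sizes.

For small weights, two of their theorems locate the border of fixed-parameter tractability. The problem is W[1]-hard for the treedepth of the preference graph (their Theorem 5.1). Without size bounds, it is fixed-parameter tractable for the vertex cover number and the maximum weight combined (their Theorem 4.3). Their paper does not single out a main theorem. We take the treedepth theorem, which has the most involved proof, as our main target, and we treat the vertex cover theorem as well.

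**Table 1.** The results proved here, and their original proofs in Fioravantes et al. (2026). Binary valuations take values in $\{-1,0,1\}$, and SCC stands for size-constrained coalitions.

| Problem | Restrictions and parameter | Complexity | Original proof | This paper |
|---|---|---|---|---|
| $k$-ASHG, ASHG-SCC | $k=2$, symmetric, binary; treedepth | W[1]-hard | Theorem 5.1, via General Factors | Theorem 3.2 |
| $k$-ASHG | vertex cover number + maximum weight | FPT | Theorem 4.3, via N-fold ILP | Theorem 4.1 |
| ASHG-SCC | vertex cover number + maximum weight + $k$ | FPT | Proposition 4.4, via N-fold ILP | Theorem 4.1 |

### 1.1 Our Contribution

The original hardness proof starts from the W[1]-hardness of General Factors in bipartite graphs (Gutin et al. 2012). It builds a twelve-agent gadget for each vertex, a subdivided star for each permitted degree, and a four-cycle for each edge, and then analyzes their interaction.

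We keep two ideas from that proof. First, an agent who has only enemies forces all of them into the other coalition. Second, two agents in one coalition with opposite valuations test an equality. Our observation is that these ideas suffice to express any system of linear equations over $\{0,1\}$, so the specialized gadgets can be dropped. Both directions of correctness then follow from one computation of utilities. Since Clique is expressed by one family of equations, General Factors is not needed either. An ETH lower bound comes as a by-product (Corollary 3.4).

For the vertex cover theorem, we replace N-fold integer programming by the pigeonhole principle and a dynamic program. For $k$-ASHGs, the exponent in the running time is quadratic in the vertex cover number, as in the original.

### 1.2 Related Work

We know of no other proof of either theorem. Schierreich and Schlotter (2026) study the same constraints under friend-oriented and enemy-oriented preferences, and they too use friendless agents to force placements. Their setting behaves differently: the friend-oriented problem without size bounds is fixed-parameter tractable for treewidth. Hardness for treedepth is also known for verifying core stability (Hanaka et al. 2024), and for balanced partitions of signed graphs with a constraint on the total weight of each part (Gaikwad et al. 2026).

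Solving few equations with unary coefficients over $\{0,1\}$ is essentially Multidimensional Subset Sum, whose W[1]-hardness is known (Ganian et al. 2017, 2021). Our equations for Clique are a variant of the standard encoding, included for completeness. Gaikwad and Maity (2021) already represented vectors by stars, with leaves attached to one vertex per coordinate, in a reduction for defensive alliances. The digit packing in Corollary 3.4 comes from the textbook reduction of 3-SAT to Subset Sum (Cormen et al. 2009).

Finally, bundling equal items into powers of two is a classical device for knapsack problems (see Lawler 1979). Jansen et al. (2024) solve combinatorial N-fold programs by a related doubling method. Section 4 applies this idea directly to agents.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[m]_0=[m]\cup\{0\}$.

### 2.1 Hedonic Games

An ASHG consists of a set $N$ of $n$ agents and integers $v_i(j)$ for $i,j\in N$, with $v_i(i)=0$. The *utility* of agent $i$ in a coalition $S\ni i$ is $\sum_{j\in S}v_i(j)$. A partition of $N$ is *individually rational* if all utilities are non-negative.

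A *solution* of a *$k$-ASHG* is an IR partition $(\pi_1,\dots,\pi_k)$ into $k$ non-empty coalitions. In an *ASHG-SCC*, it must also satisfy given bounds $\mathrm{lb}(j)\le|\pi_j|\le\mathrm{ub}(j)$, where $\mathrm{lb}(j)\ge1$. A $k$-ASHG is thus the special case $\mathrm{lb}\equiv1$, $\mathrm{ub}\equiv n$. We assume $k\le n$, as otherwise there is no solution. Dividing a utility by a positive number preserves its sign, so all results below also hold for fractional and modified fractional games.

Valuations are *symmetric* if always $v_i(j)=v_j(i)$, and *binary* if they lie in $\{-1,0,1\}$. The *preference graph* $G$ joins $i$ and $j$ whenever one has a non-zero value for the other. In the symmetric case, this value is the *weight* of the edge.

### 2.2 Parameterized Complexity

A problem is *fixed-parameter tractable* (FPT) for a parameter $p$ if every instance $x$ can be solved in time $f(p)\cdot|x|^{O(1)}$, for some computable $f$. We use two published results, the second only in Corollary 3.4.

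- Clique, which asks whether a simple graph has $t$ pairwise adjacent vertices, is W[1]-hard when parameterized by $t$ (Downey and Fellows 1995).
- The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{\delta\mu})$ (Impagliazzo et al. 2001).

### 2.3 Structural Parameters

The *vertex cover number* $\mathrm{vc}(G)$ is the least size of a vertex set that meets every edge. The *treedepth* $\mathrm{td}(G)$ is $1$ for a single vertex, the maximum over the components for a disconnected graph, and $1+\min_x\mathrm{td}(G-x)$ otherwise. In particular, if deleting $r$ vertices leaves a disjoint union of stars, then $\mathrm{td}(G)\le r+2$. The treewidth of a graph is smaller than its treedepth.

## 3 Hardness on Tree-Like Preference Graphs

We begin by turning linear equations into a game with two coalitions.

**Lemma 3.1.** *Consider $d\ge1$ equations with integer coefficients,*
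$$a_{i0}+a_{i1}z_1+\dots+a_{im}z_m=0\qquad(i\in[d]).\tag{1}$$
*There is a $2$-ASHG with symmetric binary valuations and $\mathrm{td}(G)\le2d+2$ that has a solution if and only if some $z\in\{0,1\}^m$ satisfies (1). It has $n=2d+m+1+\sum_{i,j}|a_{ij}|$ agents and can be built in time polynomial in $n$.*

*Proof.* **Construction.** Create the following agents and edges.

- For each $j\in[m]_0$, a *center* $c_j$.
- For each $i\in[d]$, two *testers* $p_i$ and $q_i$, each joined to $c_0$ with weight $-1$.
- For each $i\in[d]$ and $j\in[m]_0$, a set of $|a_{ij}|$ *leaves* of $c_j$. Each of them is joined to $c_j$ with weight $-1$, to $p_i$ with weight $\operatorname{sgn}(a_{ij})$, and to $q_i$ with weight $-\operatorname{sgn}(a_{ij})$.

Deleting the $2d$ testers leaves disjoint stars, so $\mathrm{td}(G)\le2d+2$.

**Correctness.** Name the two coalitions so that $c_0\in\pi_2$. A center has only negative edges, so its utility is non-negative exactly when all its neighbors are in the other coalition. The partitions acceptable to all centers are therefore precisely the following, one for each $z\in\{0,1\}^m$, where we set $z_0=1$:

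- all testers are in $\pi_1$;
- if $z_j=1$, then $c_j$ is in $\pi_2$ and its leaves are in $\pi_1$;
- if $z_j=0$, then $c_j$ is in $\pi_1$ and its leaves are in $\pi_2$.

In such a partition, both coalitions are non-empty. Every leaf has utility $0$, because it is apart from its center and is with both or neither of its two testers. The utilities of $p_i$ and $q_i$ are, respectively,
$$\sum_{j=0}^m a_{ij}z_j\qquad\text{and}\qquad-\sum_{j=0}^m a_{ij}z_j.$$
Hence the partition is IR if and only if $z$ satisfies (1). ∎

The main theorem follows once Clique is written with few equations.

**Theorem 3.2** (Fioravantes et al. 2026, Theorem 5.1). *Deciding whether a $k$-ASHG or an ASHG-SCC has a solution is W[1]-hard for the parameter $\mathrm{td}(G)$, even when $k=2$ and the valuations are symmetric and binary.*

*Proof.* Let $(H,t)$ be an instance of Clique with $V(H)=[\eta]$ and $2\le t\le\eta$. Let $A$ be the set of ordered pairs of adjacent vertices. For each $r\in[t]$, let $Y_r$ denote a sum of $\eta$ new $0/1$ variables, so that $Y_r$ can take any value in $[\eta]_0$. For all $1\le r<s\le t$, take new $0/1$ variables $z^{rs}_{uw}$, one for each $(u,w)\in A$, and impose the three equations
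$$\sum_{(u,w)\in A}z^{rs}_{uw}\cdot(1,\,u,\,w)=(1,\,Y_r,\,Y_s).\tag{2}$$

The first coordinate says that exactly one pair of $A$ is selected. The other two say that this pair is $(Y_r,Y_s)$. So the system is solvable if and only if $Y_1,\dots,Y_t$ can be chosen to be pairwise adjacent vertices. As $H$ has no loops, this means that $H$ has a clique of size $t$.

The system has $3\binom t2$ equations, polynomially many variables, and coefficients of absolute value at most $\eta$. Lemma 3.1 turns it, in polynomial time, into an equivalent $2$-ASHG with symmetric binary valuations and treedepth at most $3t(t-1)+2$. With $\mathrm{lb}\equiv1$ and $\mathrm{ub}\equiv n$, this game is also an ASHG-SCC. ∎

This completes the proof of the main theorem. The original reduction has the further feature that it works with exactly prescribed coalition sizes. We can recover this too.

**Corollary 3.3.** *Theorem 3.2 remains true for ASHGs-SCC in which both coalitions must have size exactly $n/2$.*

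*Proof.* Take two disjoint copies of the game, which does not change the treedepth. A solution $(\pi_1,\pi_2)$ and its copy $(\pi_1',\pi_2')$ give the equal-sized solution $(\pi_1\cup\pi_2',\ \pi_2\cup\pi_1')$. Conversely, a solution of the doubled game restricts to an IR partition of the first copy. Both its parts are non-empty, because $c_0$ and $p_1$ must be apart. ∎

Applying Lemma 3.1 to a different system gives a lower bound on the running time.

**Corollary 3.4.** *Unless ETH fails, there is no function $f$ such that the existence of a solution in a $2$-ASHG with symmetric binary valuations can be decided in time $f(\mathrm{td}(G))\cdot n^{o(\mathrm{td}(G))}$. The same holds with treewidth in place of treedepth.*

*Proof.* Fix an integer $d\ge1$ and take a 3-SAT formula with $\mu$ clauses. Write each negated variable $\neg x$ as $1-x$. For each clause, require the sum of its literals to equal $1+b+b'$, where $b$ and $b'$ are new $0/1$ variables. These equations are solvable exactly when the formula is satisfiable, and both sides of each always lie in $\{0,1,2,3\}$.

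Split the equations into $d$ groups of size at most $\lceil\mu/d\rceil$. Within each group, multiply the equations by $1,4,4^2,\dots$ and add them. Base-$4$ expansions are unique, so the resulting $d$ equations have the same $0/1$ solutions. Since $d$ is fixed, Lemma 3.1 gives an equivalent game with $n=O(4^{\mu/d})$ agents. Its treedepth and treewidth are at most $2d+2$.

An algorithm as in the statement would thus solve 3-SAT in time $O(4^{\mu g(d)/d})$, including the construction, for some function $g(d)=o(d)$. For a large enough constant $d$, this is $O(2^{\delta\mu})$, contradicting ETH. ∎

## 4 Preferences with Small Vertex Cover and Small Weights

We now turn to the positive result. Among any $k+1$ interchangeable agents, two share a coalition, so we may glue two of them together in advance. Repeating this step leaves only a few objects of each size.

**Theorem 4.1** (cf. Fioravantes et al. 2026, Theorem 4.3 and Proposition 4.4). *Let $\vartheta=\mathrm{vc}(G)$ and $W=\max\{1,\max_{i,j}|v_i(j)|\}$. The existence of a solution can be decided in time $(2W+1)^{O((\vartheta+k)^2)}\cdot n^{O(1)}$ for ASHGs-SCC, and in time $(2W+1)^{O(\vartheta^2)}\cdot n^{O(1)}$ for $k$-ASHGs. The valuations need not be symmetric.*

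*Proof.* Find a minimum vertex cover $C$ in time $2^\vartheta n^{O(1)}$ by branching on uncovered edges, and let $I=N\setminus C$. As in the original proof, a $k$-ASHG with $\vartheta<k\le n$ always has a solution: make the agents of $C$ singletons and split the independent set $I$ into $k-\vartheta$ non-empty parts. It therefore suffices to prove the bound for ASHGs-SCC.

**Bundling.** The *type* of an agent of $I$ is the list of the values it gives to and receives from the agents of $C$. There are at most $T=(2W+1)^{2\vartheta}$ types, and permuting agents of one type maps solutions to solutions. Initially, each agent of $I$ forms its own *bundle*. While there are $k+1$ bundles of the same type and size, merge two of them.

If a solution exists, then at every stage some solution splits no bundle. Indeed, given such a solution before a merge, two of the $k+1$ bundles share a coalition. After permuting the $k+1$ bundles, we may assume that these are the two being merged.

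When the process stops, all bundle sizes are powers of two, and there are at most $kT$ bundles of each size.

**Dynamic programming.** Try all $k^\vartheta$ placements of $C$. For each, place the bundles one by one in order of non-decreasing size. A bundle may enter any coalition in which its members have non-negative utility. This condition depends only on the placement of $C$.

A partial placement has $\vartheta+2k$ *slacks*: the current utilities of the agents of $C$, and the numbers $|\pi_j|-\mathrm{lb}(j)$ and $\mathrm{ub}(j)-|\pi_j|$ for $j\in[k]$. A complete placement is a solution exactly when all its slacks are non-negative. Placing a bundle of size $s$ changes each slack by a multiple of $s$ of absolute value at most $Ws$. The change does not depend on where the earlier bundles went.

Just after a bundle of size $s$ has been placed, define the *signature* of the partial placement as the list of the numbers $\lfloor\sigma/s\rfloor$ over all slacks $\sigma$. All later bundle sizes are multiples of $s$, and for every integer $h$,
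$$\sigma+hs\ge0\iff\lfloor\sigma/s\rfloor+h\ge0.$$
Hence two partial placements at this step with equal signatures are completed to solutions by the same placements of the remaining bundles. At each step, the algorithm extends every stored placement in all allowed ways and keeps one per signature. It accepts if a placement stored at the end is a solution.

**Running time.** Just after a bundle of size $s$ has been placed, the placed bundles contain at most $kT(1+2+4+\dots+s)<2kTs$ agents. Each slack is thus within $2kTWs$ of its value when only $C$ was placed. So the number of signatures at any step is at most
$$(4kTW+1)^{\vartheta+2k}=(2W+1)^{O((\vartheta+k)^2)}.$$
There are at most $n$ steps for each of the $k^\vartheta$ placements of $C$, and the bound follows. ∎

## 5 Conclusions

With two coalitions and symmetric binary valuations, individual rationality expresses linear equations over $\{0,1\}$ at a cost of two units of treedepth per equation. This one fact yields the treedepth theorem. It also shows that, under ETH, the exponent of the $n^{O(\mathrm{tw})}$ algorithm of Fioravantes et al. (2026, Theorem 5.2) for binary $k$-ASHGs of treewidth $\mathrm{tw}$ is optimal up to a constant factor.

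For size-constrained coalitions, Theorem 4.1 still has $k$ in the parameter, as does the original result. We do not settle whether it can be removed.

## References

- A. Bogomolnaia and M. O. Jackson. 2002. The stability of hedonic coalition structures. *Games and Economic Behavior* 38(2).
- T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. 2009. *Introduction to Algorithms*, 3rd edition. MIT Press.
- R. G. Downey and M. R. Fellows. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.
- F. Fioravantes, H. Gahlawat, N. Melissinos, and Š. Schierreich. 2026. Individual rationality in constrained hedonic games: Additively separable and fractional preferences. arXiv:2603.21826. Extended abstract in AAMAS 2026.
- A. Gaikwad and S. Maity. 2021. Defensive alliances in graphs. arXiv:2111.05545.
- A. Gaikwad, J. Pokorný, and T. Valla. 2026. Parameterized complexity of edge-constrained graph partitioning. arXiv:2608.28767.
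- R. Ganian, F. Klute, and S. Ordyniak. 2021. On structural parameterizations of the bounded-degree vertex deletion problem. *Algorithmica* 83.
- R. Ganian, S. Ordyniak, and M. S. Ramanujan. 2017. On structural parameterizations of the edge disjoint paths problem. arXiv:1711.02076.
- G. Gutin, E. J. Kim, A. Soleimanfallah, S. Szeider, and A. Yeo. 2012. Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. *Algorithmica* 64.
- T. Hanaka, N. Köhler, and M. Lampis. 2024. Core stability in additively separable hedonic games of low treewidth. arXiv:2402.10815.
- R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4).
- K. Jansen, K. Kahler, L. Pirotton, and M. Tutas. 2024. New algorithm for combinatorial $n$-folds and applications. arXiv:2409.04212.
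- E. L. Lawler. 1979. Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research* 4(4).
- Š. Schierreich and I. Schlotter. 2026. Individual rationality in constrained hedonic games: Friends, enemies, and neutrals. arXiv:2608.14461.
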